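# Spectral-Norm Guarantees for the Compressive Multi-layer Perceptron with Smooth Activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many random projections of its input a feed-forward network needs. For one hidden layer, Kabán and Thummanusarn gave a target dimension proportional to the squared Frobenius norm of the weights, which can grow linearly with the width. We show that spectral norms suffice, at any width and depth, if the activation has bounded first and third derivatives. With $L$ hidden layers, and with slope, spectral norms and input norms at most one, $k$ projections give expected distortion $O(1/\sqrt k+L/k)$. This holds for all projections with i.i.d. symmetric entries of finite fourth moment, provided the projected input is dithered and given one extra coordinate, and the first layer and biases are adjusted. For Gaussian projections and bias-free tanh networks, plain back-projection attains this rate, and we prove a matching lower bound for it. For the worst activation in our class, no linear sketch drawn independently of the problem can improve the rate by more than a factor $O(\log^{3/2}k)$, whatever the decoder. The new bound also replaces the distortion term in the generalisation bound for compressive learning.

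**Keywords:** Error analysis · Random projection · Multi-layer perceptron · Spectral norm

## 1 Introduction

Consider networks on $\mathbb R^d$ with $L$ hidden layers of arbitrary widths:

$$z_1(x)=W_1x+b_1,\qquad z_{l+1}(x)=W_{l+1}\sigma(z_l(x))+b_{l+1},\qquad h(x)=z_{L+1}(x)\in\mathbb R. \tag{1}$$

We write $W_{L+1}=v^T$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix. The activation acts coordinate-wise, and we assume

$$\sigma\in C^3(\mathbb R),\qquad |\sigma'|\le L_\sigma,\qquad |\sigma'''|\le\gamma L_\sigma. \tag{S}$$

This covers tanh ($L_\sigma=1$, $\gamma=2$), the logistic function, softplus and GELU, but not ReLU. The network enters our bounds only through $P$ and $\Gamma$, where

$$P_l=L_\sigma^{l-1}\prod_{j\le l}\|W_j\|,\qquad P=P_{L+1},\qquad \Gamma=\gamma\sum_{l=1}^LP_l^2 .$$

We call $h$ *centred* if $\sigma-\sigma(0)$ is odd and $z_l(0)=0$ for all $l\le L$. The classic network $u+\sum_iv_i\sigma(w_i^Tx)$ with tanh or logistic units is centred. We call $h$ *normalised* if it has no biases, $L_\sigma=1$, and $\|W_l\|=1$ for all $l$. In that case $P=1$ and $\Gamma=\gamma L$.

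The input is observed only through $Rx$, where $R\in\mathbb R^{k\times d}$ is a random projection (RP) drawn independently of the data and the network. As in [1], we take $R_{ij}=\xi_{ij}/\sqrt k$, where the $\xi_{ij}$ are i.i.d. and symmetric, with variance 1 and $\mu=E\xi_{ij}^4<\infty$. We want to know how large $k$ must be for a network fed with $Rx$ to reproduce $h(x)$.

## 2 Previous work

The question was studied for Gaussian $R$ in [2]. Kabán and Thummanusarn [1] corrected that analysis and proved the following.

**Theorem 1 ([1]).** *Let $L=1$, with no hidden biases, and let $\sigma$ be $L_\sigma$-Lipschitz. With $\kappa_+=\max\{0,\mu-3\}$,*

$$E|h(R^TRx)-h(x)|\le L_\sigma\|v\|\,\|W_1\|_{\rm Fro}\,\|x\|\sqrt{(2+\kappa_+)/k}. \tag{2}$$

Averaging (2) over a sample gives their target dimension (their Theorem 3). Averaging it over the input distribution gives the distortion term of their generalisation bound (their Theorem 4).

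### 2.1 The width inside the Frobenius norm

Take $M$ tanh units with orthonormal weight vectors, $v_i=M^{-1/2}$ and $\|x\|=1$. This network is 1-Lipschitz, yet (2) needs $k\ge2M/\eta^2$ to guarantee distortion $\eta$. The path norm $\sum_i|v_i|\|w_i\|=\sqrt M$ does no better. Nor can the Lipschitz constant be used directly, since $\|R^TRx-x\|$ is of order $\sqrt{d/k}$. One has to show that the errors of different units cancel, and that they keep cancelling through the later layers.

### 2.2 Related results and tools

Compressive distortion was developed into a general framework in [3, 4]. Cai et al. [5] treat Lipschitz targets when the inputs are sparse or lie on a manifold. Vardi, Shamir and Srebro [6] discovered that sufficient smoothness lets the spectral norm replace the Frobenius norm in a different problem, uniform convergence without compression. We know of no earlier distortion bound for deep networks on unstructured inputs that depends on the weights only through spectral norms.

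Several of our ingredients have precedents. Kipnis and Reeves [7] compare compressed data with Gaussian noise in Wasserstein distance, for random spherical codes, and point out the route through relative entropy and Talagrand's inequality. Dithering is used to handle non-Gaussian measurements in [8]. Absorbing mean errors into biases is a known device in network quantisation [9]. Our lower bounds use the two-prior method of functional estimation [10].

## 3 An approach through Gaussian noise

We first show that a smooth network tolerates Gaussian input noise that is small in each direction, however large its total norm. We then show that every RP in our class can be made to behave like such noise. Throughout, $g\sim\mathcal N(0,I_d)$.

**Lemma 2.** *Assume (S). For each $s\ge0$ there is a network $h_s$, differing from $h$ only in $b_2,\dots,b_{L+1}$, such that for every $x\in\mathbb R^d$,*

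$$E|h_s(x+sg)-h(x)|\le P\left(s+\min\{2,\,5\Gamma s^2\}\|x\|\right). \tag{3}$$

*If $h$ is centred, then $h_s=h$.*

*Proof.* We may assume $P>0$. Divide $z_l$ and $b_l$ by $P_l$, divide $W_l$ by its norm, and use the activation $\sigma_l(t)=\sigma(P_lt)/(L_\sigma P_l)$ in layer $l$. This reduces the claim to the case

$$\|W_l\|=1,\qquad|\sigma_l'|\le1,\qquad|\sigma_l'''|\le\gamma_l:=\gamma P_l^2,\qquad\sum_{l\le L}\gamma_l=\Gamma,$$

with the factor $P$ removed from (3). Put $\theta=\Gamma s^2$.

*Step 1: the new biases.* Let $Z_1(x)=z_1(x+sg)$, and define recursively

$$m_l(x)=EZ_l(x),\qquad e_l(x)=E\sigma_l(Z_l(x))-\sigma_l(m_l(x)),$$
$$Z_{l+1}(x)=W_{l+1}\big[\sigma_l(Z_l(x))-e_l(0)\big]+b_{l+1}.$$

Then $Z_{L+1}(x)=h_s(x+sg)$, where $h_s$ has biases $b_{l+1}-W_{l+1}e_l(0)$. If $h$ is centred, induction shows that $Z_l(0)$ is odd in $g$ and $e_l(0)=0$, so $h_s=h$.

In general,

$$m_{l+1}(x)-z_{l+1}(x)=W_{l+1}\big[\sigma_l(m_l(x))-\sigma_l(z_l(x))+e_l(x)-e_l(0)\big],$$

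and $m_1=z_1$. Hence

$$|m_{L+1}(x)-h(x)|\le\sum_{l=1}^L\|e_l(x)-e_l(0)\|. \tag{4}$$

The functions $m_{L+1}$ and $h$ are 1-Lipschitz and agree at 0, so the left side is also at most $2\|x\|$.

Each coordinate of $\tilde Z_l=Z_l-m_l$ is an $s$-Lipschitz function of $g$. Applying the Gaussian Poincaré inequality $\operatorname{Var}f(g)\le E\|\nabla f(g)\|^2$ to this coordinate and to its square gives

$$E\tilde Z_{l,i}^2\le s^2,\qquad E\tilde Z_{l,i}^4\le5s^4. \tag{5}$$

For $l=L+1$ this accounts for the term $s$ in (3). By (4), it remains to show that, when $\theta\le2/5$,

$$\sum_{l=1}^L\|\partial_ye_l\|\le5\theta \tag{6}$$

at every point and in every unit direction $y$. Fix such a point and direction.

*Step 2: a unit with curvature must contract.* Define

$$S_l=\operatorname{diag}\sigma_l'(Z_l),\qquad\bar S_l=\operatorname{diag}\sigma_l'(m_l),\qquad\Delta_l=S_l-\bar S_l.$$

A nonnegative function $f$ on $\mathbb R$ with $|f''|\le\gamma_l$ satisfies $f'^2\le2\gamma_lf$ (Glaeser's inequality, obtained by minimising the quadratic Taylor bound). Taking $f=1\pm\sigma_l'$ gives $\sigma_l''^2\le2\gamma_l(1-\sigma_l'^2)$. Expanding $\sigma_l'$ at either $Z_{l,i}$ or $m_{l,i}$, we obtain

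$$|\Delta_{l,ii}|\le\sqrt{2\gamma_l(1-\lambda^2)}\,|\tilde Z_{l,i}|+\tfrac12\gamma_l\tilde Z_{l,i}^2
\quad\text{for both }\lambda=S_{l,ii}\text{ and }\lambda=\bar S_{l,ii}. \tag{7}$$

The expansion at $m_{l,i}$ also gives $|E\Delta_{l,ii}|\le\gamma_ls^2/2$.

*Step 3: the total contraction is bounded.* Split $\partial_yZ_l=\nu_l+V_l$, where

$$\nu_1=W_1y,\quad\nu_{l+1}=W_{l+1}\bar S_l\nu_l,\qquad V_1=0,\quad V_{l+1}=W_{l+1}(S_lV_l+\Delta_l\nu_l).$$

The $\nu_l$ are deterministic and have norm at most 1. Write $\|X\|_*=(E\|X\|^2)^{1/2}$, and define $p_l,q_l,f_l\ge0$ by

$$p_l^2=\|\nu_l\|^2-\|\bar S_l\nu_l\|^2,\qquad q_l^2=\|V_l\|_*^2-\|S_lV_l\|_*^2,\qquad f_l=\|\Delta_l\nu_l\|_* .$$

Telescoping gives $\sum_lp_l^2\le1$. By (5), and (7) with $\lambda=\bar S_{l,ii}$,

$$f_l\le s\sqrt{2\gamma_l}\,p_l+\tfrac{\sqrt5}2\gamma_ls^2 .$$

Cauchy–Schwarz therefore yields

$$\sum_lf_l\le F:=\sqrt{2\theta}+\tfrac{\sqrt5}2\theta .$$

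Next let $\mathcal E_l^2=\|V_l\|_*^2+\sum_{j<l}q_j^2=\|S_lV_l\|_*^2+\sum_{j\le l}q_j^2$. Then $\mathcal E_1=0$ and

$$\mathcal E_{l+1}^2\le(\|S_lV_l\|_*+f_l)^2+\sum_{j\le l}q_j^2\le(\mathcal E_l+f_l)^2 .$$

Consequently $\|V_l\|_*\le F$ for all $l$, and $\sum_lq_l^2\le F^2$.

*Step 4: conclusion.* Since $\|\partial_yZ_l\|\le1$, we may differentiate under the expectation:

$$\partial_ye_l=E[\Delta_l\,\partial_yZ_l]=E[\Delta_l]\nu_l+E[\Delta_lV_l].$$

The first term has norm at most $\gamma_ls^2/2$. For the second, use (7) with $\lambda=S_{l,ii}$, then Cauchy–Schwarz and (5) in each coordinate:

$$\|E[\Delta_lV_l]\|\le s\sqrt{2\gamma_l}\,q_l+\tfrac{\sqrt5}2\gamma_ls^2\|V_l\|_* .$$

Summing over $l$ gives $\sum_l\|\partial_ye_l\|\le\theta/2+F^2$. For $\theta\le2/5$ we have $F^2\le9\theta/2$, which proves (6). ∎

For non-Gaussian $R$, the noise in $R^TRx$ is not Gaussian, so we replace $R^T$ by another matrix. Let $G_{ij}=\operatorname{sign}(\xi_{ij})|g_{ij}|$, where the $g_{ij}$ are independent standard Gaussians and zero entries receive independent fair signs. Then $G$ is a standard Gaussian matrix, and Hölder's inequality gives

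$$\rho:=E[G_{ij}\xi_{ij}]=\sqrt{2/\pi}\,E|\xi_{ij}|\ge\sqrt{2/(\pi\mu)} .$$

Fix a radius $r>0$. Independently draw a dither $\zeta\sim\mathcal N(0,r^2I_k/k)$ and a vector $g_0\sim\mathcal N(0,I_d)$. Define

$$A=\frac{G^T}{\rho\sqrt k},\qquad\bar A=\frac{[\,G^T,\ g_0\,]}{\rho\sqrt k},\qquad s_0=\frac{2r}{\rho\sqrt k},\qquad\bar\mu=\mu\log(\mu+12),$$

$$\Phi(u)=\begin{cases}\big(u+\zeta,\ \sqrt{4r^2-\|u+\zeta\|^2}\big)&\text{if }\|u+\zeta\|\le2r,\\ (0,\ 2r)&\text{otherwise.}\end{cases}$$

These objects are drawn once and depend on neither $x$ nor $h$. The last coordinate of $\Phi$ makes the noise level the same for all inputs. Below, $\mathcal W_2$ is the quadratic Wasserstein distance.

**Lemma 3.** *Let $\|x\|\le r$, $\tilde u=Rx+\zeta$ and $s=\|\tilde u\|/(\rho\sqrt k)$. Then, for every $d$,*

$$E\,\mathcal W_2^2\big(\operatorname{law}(A\tilde u\mid\tilde u),\ \mathcal N(x,s^2I)\big)\le\frac{9r^2\log(\mu+12)}{\rho^2k}\le\frac{9\pi r^2\bar\mu}{2k}, \tag{8}$$

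$$E\,\mathcal W_2^2\big(\operatorname{law}(\bar A\Phi(Rx)\mid\tilde u),\ \mathcal N(x,s_0^2I)\big)\le\frac{16r^2\bar\mu}k . \tag{9}$$

*Proof.* Write $\mathrm{KL}(X)$ for the relative entropy of the law of $X$ with respect to $\mathcal N(0,I_d)$. We use two classical facts.

- *Shannon–Stam inequality* [11]. If the $X_i$ are independent with mean zero and $\sum a_i^2=1$, then $\mathrm{KL}(\sum a_iX_i)\le\sum a_i^2\mathrm{KL}(X_i)$.
- *Talagrand's inequality* [12]. $\mathcal W_2^2(\operatorname{law}X,\mathcal N(0,I_d))\le2\,\mathrm{KL}(X)$.

By scaling, take $r=1$. Let $G_i$ be the $i$-th row of $G$, and let $t_i=\sqrt k\,\tilde u_i$. The pairs $(G_i,t_i)$ are i.i.d., and

$$A\tilde u=\frac1{\rho k}\sum_it_iG_i,\qquad E[t_iG_i]=\rho x,\qquad1\le Et_i^2\le2,\qquad Et_i^4\le\mu+11 .$$

Let $m(t)$ and $K(t)$ be the mean and the relative entropy of $G_1$ given $t_1=t$. After centring, the relative entropy is $K(t)-\|m(t)\|^2/2$. Given $\tilde u$, the rows $G_i$ remain independent. Apply the two facts with $a_i=t_i/(\sum_jt_j^2)^{1/2}$. The squared distance in (8) is then at most

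$$\Big\|\frac1{\rho k}\sum_it_im(t_i)-x\Big\|^2+\frac1{\rho^2k^2}\sum_it_i^2\big(2K(t_i)-\|m(t_i)\|^2\big).$$

The vectors $t_im(t_i)$ are i.i.d. with mean $\rho x$, so the first term has expectation at most $E[t_1^2\|m(t_1)\|^2]/(\rho^2k)$. The total expectation is thus at most $2E[t_1^2K(t_1)]/(\rho^2k)$.

Let $p$ be the density of $t_1$. Because of the dither, the density of $t_1$ given $G_1$ is at most $c_0=(2\pi)^{-1/2}$. Bayes' rule and $\log y\le y$ give

$$K(t)\le\log\frac{c_0}{p(t)}\le2\log(1+t^2)+\frac{c_0}{p(t)(1+t^2)^2}.$$

By Jensen's inequality for the probability density proportional to $t^2p(t)$,

$$E[t_1^2K(t_1)]\le2Et_1^2\,\log\Big(1+\frac{Et_1^4}{Et_1^2}\Big)+\frac{c_0\pi}2\le\frac92\log(\mu+12).$$

This proves (8).

If $\|\tilde u\|\le2$, the two laws in (9) are those in (8) convolved with $\mathcal N(0,(s_0^2-s^2)I)$, which does not increase their distance. Otherwise the first law is $\mathcal N(0,s_0^2I)$ and the distance is $\|x\|\le1$. By Chebyshev's inequality, this second case has probability at most $(\mu+11)/(4k)\le3\mu/k$. Since $9\pi\bar\mu/2+3\mu\le16\bar\mu$, (9) follows. ∎

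### 3.1 New bound on the target dimension

The two lemmas combine to give our main result.

**Theorem 4.** *Let $h$ be a network (1) of any width and depth whose activation satisfies (S).*

*(a) If $R$ is Gaussian and $h$ is centred, then for every $x\in\mathbb R^d$,*

$$E|h(R^TRx)-h(x)|\le P\|x\|\left(\frac3{\sqrt k}+\min\Big\{2,\frac{5\Gamma\|x\|^2}k\Big\}\right). \tag{10}$$

*(b) Let $R$ be any RP from Section 1, and let the biases of $h$ be arbitrary. For every $\|x\|\le r$,*

$$E\big|h_{s_0}(\bar A\Phi(Rx))-h(x)\big|\le\varepsilon_k:=Pr\left(6\sqrt{\frac{\bar\mu}k}+\min\Big\{2,\frac{32\mu\Gamma r^2}k\Big\}\right). \tag{11}$$

*If $h$ is centred, the same bound holds for $h(A(Rx+\zeta))$. In particular, on any sample in the ball of radius $r$, the expected average distortion is at most $\eta$ whenever*

$$k\ge\max\left\{\frac{144\,\bar\mu P^2r^2}{\eta^2},\ \frac{64\,\mu P\Gamma r^3}\eta\right\}. \tag{12}$$

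*Proof.* (a) Let $x\ne0$. Put $\hat x=x/\|x\|$, $\alpha=\|R\hat x\|^2\sim\chi_k^2/k$ and $s^2=\alpha\|x\|^2/k$. Since $R(I-\hat x\hat x^T)$ is independent of $R\hat x$,

$$R^TRx\overset{d}{=}\alpha x+s(I-\hat x\hat x^T)g, \tag{13}$$

with $g$ independent of $\alpha$. The right side differs from $x+sg$ by $(\alpha-1)x-s(\hat x^Tg)\hat x$, whose mean squared norm is $3\|x\|^2/k$. Now use that $h$ is $P$-Lipschitz, apply Lemma 2 given $\alpha$, and note that $Es^2=\|x\|^2/k$ and $1+\sqrt3<3$.

(b) The function $y\mapsto|h_{s_0}(y)-h(x)|$ is $P$-Lipschitz. By (9), replacing $\bar A\Phi(Rx)$ with $x+s_0g$ changes its expectation by at most $4Pr\sqrt{\bar\mu/k}$. Apply Lemma 2, using $s_0^2\le2\pi\mu r^2/k\le4\bar\mu r^2/k$. For centred $h$, use (8) instead, apply Lemma 2 given $\tilde u$, and note that $Es^2\le s_0^2$. Finally, (12) makes each term of (11) at most $\eta/2$. ∎

The predictor in (11) is an ordinary network on the $k+1$ inputs $\Phi(Rx)$, with first-layer matrix $W_1\bar A$ and the original $W_2,\dots,W_{L+1}$. For centred $h$, the dither is just a first-layer bias, so the predictor is an ordinary network on $Rx$ itself.

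For $L=1$, the leading term is that of (2) with $\|W_1\|$ in place of $\|W_1\|_{\rm Fro}$, up to a constant depending on $\mu$. In the example of Section 2.1, the required dimension falls from order $M/\eta^2$ to order $1/\eta^2$.

### 3.2 Tightness

For a distribution $\mathcal D_X$ on the unit ball, let

$$\operatorname{Err}=\inf_\psi E_{R,\,x\sim\mathcal D_X}|\psi(R,Rx)-h(x)|.$$

The infimum is over all measurable decoders, which may depend on $h$ and $\mathcal D_X$. The letter $c$ denotes positive absolute constants.

**Theorem 5.** *In (i) and (ii), $R$ is a random $k\times d$ matrix with any distribution.*

*(i) Let $k,L\ge1$, $\gamma>0$ and $d\ge200k$. There are an odd activation satisfying (S) with $L_\sigma=1$, a normalised network with $L$ hidden layers of width $100k$, and a distribution $\mathcal D_X$, such that*

$$\operatorname{Err}\ge c\left(\frac1{\sqrt k}+\frac{\min\{1,\gamma L/k\}}{\log^{3/2}(2k)}\right).$$

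*The activation may depend on $k$, $L$ and $\gamma$.*

*(ii) If $d\ge L\ge2$ and $1\le k\le cL/\log L$, there are a normalised tanh network with $L$ hidden layers and a distribution $\mathcal D_X$ such that $\operatorname{Err}\ge c/\log L$.*

*(iii) For Gaussian $R$, the supremum of $E|h(R^TRx)-h(x)|$ over $d$, unit vectors $x$, and normalised tanh networks with $L$ hidden layers is $\Theta(\min\{1,\ k^{-1/2}+L/k\})$.*

*Proof. Step 1: the hard instances.* Take an integer $m\ge100k$ with $2m\le d$, and work in the first $2m$ coordinates. Set

$$\tau^2=\frac1{4m},\qquad a^2=40\log m,\qquad\omega=\frac a\tau .$$

Let $\phi_\tau$ be the density of $\mathcal N(0,\tau^2)$. For $\iota\in\{-1,0,1\}$, let $z\in\mathbb R^m$ have i.i.d. coordinates with density $(1+\iota\sin\omega t)\phi_\tau(t)$. Independently draw $y\sim\mathcal N(0,\tau^2I_m)$ and a Haar orthogonal matrix $Q$. Put

$$x=Q\binom zy,\qquad h(x)=\frac1{\sqrt m}\sum_{i=1}^mT(z_i),$$

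where $T$ is the $L$-fold composition of an odd activation with $L_\sigma=1$. For each $Q$ this is a normalised network: $W_1$ consists of the first $m$ rows of $Q^T$, and $W_2=\dots=W_L=I$.

Since the sine is odd, $\|x\|^2/\tau^2\sim\chi^2_{2m}$. Chebyshev's inequality gives $\Pr\{\|x\|>1\}\le1/m$. We take $\mathcal D_X$ to be the law of $x$ given $Q$ and given $\|x\|\le1$. It suffices to bound the error from below on average over $Q$, with $Q$ revealed to the decoder.

*Step 2: reduction to coordinate-wise noise.* Enlarging the row space of $R$ only helps the decoder, so assume it has dimension $k$. The row space of $RQ$ is then distributed as that of a standard Gaussian matrix $(G',G'')$ with two $k\times m$ blocks. The singular values of each block lie within $\sqrt k+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ [13, Theorem II.13].

Take $t=\sqrt m/4$. With probability at least $1/2$ we have $G'=G''B$ with $\|B\|\le3$, so that $Rx$ is a function of $Bz+y$. This vector can be simulated from $o=z+y/3$, by adding independent $\mathcal N(0,\tau^2(I-BB^T/9))$ noise to $Bo$. Hence, losing a factor 2, we may assume that $\psi$ is a randomised function of $o$.

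When $\iota=0$, the $z_i$ given $o$ are independent Gaussians of variance $\tau^2/10$. With $\sigma(t)=t$, any decoder errs by at least $\tau/7$ with probability at least $1/2$. After discarding the event $\|x\|>1$, this instance gives

$$\operatorname{Err}\ge c\tau. \tag{14}$$

*Step 3: two priors.* Now let $\iota=\pm1$ be a fair sign. The density of $o_i$, relative to its density under $\iota=0$, is $1+\iota E_0[\sin\omega z_i\mid o_i]$. Moreover,

$$|E_0[\sin\omega z_i\mid o_i]|\le e^{-\omega^2\tau^2/20}=m^{-2}.$$

The two laws of $o$ are therefore within $1/m$ in total variation, so $\Pr\{\iota\psi\le0\}\ge(1-1/m)/2$.

Given $\iota$, the output $h(x)$ has variance at most $\tau^2$ and mean $\iota\Delta$, where

$$\Delta=\sqrt m\,E[T(Y/\omega)\sin Y],\qquad Y\sim\mathcal N(0,a^2).$$

Suppose $\Delta\ge8\tau$. Chebyshev's inequality gives $\iota h(x)\ge\Delta/2$ with probability at least $15/16$. So, with probability at least $1/4$, both $|\psi-h(x)|\ge\Delta/2$ and $\|x\|\le1$ hold. Thus

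$$\Delta\ge8\tau\quad\Longrightarrow\quad\operatorname{Err}\ge\Delta/16\ \text{ for some }Q. \tag{15}$$

*Step 4: proof of (i).* Take $m=100k$ and

$$\epsilon=\min\Big\{\frac\gamma{\omega^2},\frac1{16aL}\Big\},\qquad f(t)=t-\epsilon(t-\sin t),\qquad\sigma(t)=\frac{f(\omega t)}\omega .$$

Then $0\le\sigma'\le1$ and $|\sigma'''|\le\gamma$. The function $t-\sin t$ is 2-Lipschitz, and the iterates of $f$ satisfy $|f^{\circ l}(t)-t|\le2\epsilon l|t|$. Summing the increments gives

$$\big|f^{\circ L}(t)-(1-\epsilon L)t-\epsilon L\sin t\big|\le2\epsilon^2L^2|t| .$$

We have $E[Y\sin Y]=a^2e^{-a^2/2}\ge0$, $E\sin^2Y\ge1/4$ and $\sqrt m/\omega=1/(2a)$. Hence

$$\Delta\ge\frac1{2a}\Big(\frac{\epsilon L}4-2a\epsilon^2L^2\Big)\ge\frac{\epsilon L}{16a}\ge\frac{c\min\{1,\gamma L/k\}}{\log^{3/2}(2k)} .$$

Use (15) if $\Delta\ge8\tau$, and the instance of (14) otherwise. Either way, $\operatorname{Err}\ge c(\tau+\Delta)$.

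*Step 5: proof of (ii).* Let $\sigma=\tanh$ and $\beta=T(\infty)$. The function $\chi(t)=\coth^2t-t^{-2}$ increases from $2/3$ to 1 on $(0,\infty)$, by Lazarević's inequality $\cosh t<(\sinh t/t)^3$ [14]. Since $T(t)^{-2}=t^{-2}+\sum_{l=0}^{L-1}\chi(\tanh^{\circ l}t)$, we obtain

$$t^{-2}+\tfrac23L\le T(t)^{-2}\le t^{-2}+\beta^{-2},\qquad\tfrac23L\le\beta^{-2}\le L. \tag{16}$$

In particular,

$$\int_0^\infty(\beta-T(t))\,dt\le\beta\int_0^\infty\Big(1-\frac t{\sqrt{t^2+\beta^2}}\Big)dt=\beta^2 .$$

Choose the largest $m$ with $\omega^2=160\,m\log m\le L/24$, so that $\omega\beta\le1/4$. If the constant in (ii) is small enough, then $L$ is large and $m\ge100k$.

Two integrations by parts give $E\sin|Y|\ge2\phi_a(0)-\|\phi_a''\|_{L^1}\ge2\phi_a(0)-2/a^2$. Since $a>13$,

$$E[T(Y/\omega)\sin Y]\ge\beta E\sin|Y|-2\phi_a(0)\omega\beta^2\ge0.4\,\beta/a .$$

Thus $\Delta\ge0.4\sqrt{m/L}/a\ge c/\log L$. This exceeds $8\tau$ for large $L$, and (15) applies.

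*Step 6: proof of (iii).* The upper bound is (10). For the lower bound, first take $W_1=\dots=W_L=I_d$ and $v=x=d^{-1/2}\mathbf 1$. As $d\to\infty$, we have $h(x)\to1$. By (13), the oddness of $T$ and dominated convergence,

$$Eh(R^TRx)\to E[\alpha T'(sg_1)],\qquad s^2=\alpha/k .$$

Put $V=\alpha g_1^2$, so that $EV=1$ and $E[V\mathbf 1(V\ge1/2)]\ge1/2$. Gaussian integration by parts and (16) bound the limit above by $E[V(1+2LV/(3k))^{-1/2}]$. The limit inferior of the distortion is therefore at least

$$\tfrac12\big[1-(1+L/(3k))^{-1/2}\big]\ge c\min\{1,L/k\}.$$

Next take width $M$, with $v=M^{-1/2}\mathbf 1$, $W_1=vx^T$ and identity matrices in between. As $M\to\infty$, $h(y)\to x^Ty$, so the distortion tends to $E|\alpha-1|\ge c/\sqrt k$. The larger of the two bounds gives (iii). ∎

## 4 Generalisation error of the compressive network

Let $(x_n,y_n)_{n\le N}$ be i.i.d. from a distribution $\mathcal D$. Let the loss $\ell$ take values in $[0,\bar\ell]$ and be $L_\ell$-Lipschitz in its first argument. Write $\operatorname{risk}(f)=E_{\mathcal D}\,\ell(f(x),y)$. Let $\mathcal R_N$ denote Rademacher complexity, maximised over sets of $N$ inputs.

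### 4.1 Generalisation error bound

**Theorem 6.** *Suppose $\|x\|\le r$ almost surely, and let $R$ be any RP from Section 1. Let $h^*$ be any network (1) satisfying (S), with $\varepsilon_k$ given by (11). Let $\mathcal H_R$ be a fixed class of networks on $\mathbb R^{k+1}$ that contains $h^*_{s_0}(B\,\cdot)$ for every $B\in\mathbb R^{d\times(k+1)}$. Let $\hat h$ minimise the empirical loss over $\mathcal H_R$ on $(\Phi(Rx_n),y_n)_{n\le N}$. Then, with probability at least $1-2\delta$,*

$$\operatorname{risk}(\hat h\circ\Phi\circ R)\le\operatorname{risk}(h^*)+2L_\ell\mathcal R_N(\mathcal H_R)+\bar\ell\sqrt{\frac{2\log(1/\delta)}N}+\frac{L_\ell\varepsilon_k}\delta .$$

*If $R$ is Gaussian and $h^*$ is centred, the same holds for a class on $\mathbb R^k$ containing every $h^*(B\,\cdot)$, trained directly on $Rx_n$. The inputs then need not be bounded, and $\varepsilon_k$ is replaced by the expectation over $x$ of the right side of (10).*

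*Proof.* Let $f(x)=h^*_{s_0}(\bar A\Phi(Rx))$. By (11), Fubini's theorem and Markov's inequality,

$$\operatorname{risk}(f)\le\operatorname{risk}(h^*)+L_\ell\varepsilon_k/\delta$$

with probability at least $1-\delta$. Now condition on $R$, $\bar A$ and $\zeta$, and let $\operatorname{gap}(\cdot)$ denote risk minus empirical risk. Since $f$ is a competitor in the empirical minimisation,

$$\operatorname{risk}(\hat h\circ\Phi\circ R)-\operatorname{risk}(f)\le\sup_{h\in\mathcal H_R}\operatorname{gap}(h\circ\Phi\circ R)-\operatorname{gap}(f).$$

By symmetrisation and contraction [15], the right side has expectation at most $2L_\ell\mathcal R_N(\mathcal H_R)$. Changing one example changes it by at most $2\bar\ell/N$, so McDiarmid's inequality completes the proof. In the Gaussian centred case, use $f(x)=h^*(R^TRx)$ and (10). ∎

**Remarks**

1. Take $L=1$ with a monotone sigmoid bounded by $b$, $\|v^*\|_1\le C_v$, and output bias at most $b$ in absolute value. Lemma 2 moves the output bias by at most $2bC_v$. So we may use the class with a free affine first layer, $\|v\|_1\le C_v$, and output bias bounded by $b(1+2C_v)$. Its single units have pseudo-dimension at most $k+2$, and Dudley's integral gives $\mathcal R_N=O(b(1+C_v)\sqrt{k/N})$. This is the complexity term of [1]. Our improvement is in the distortion term, which more data cannot reduce.

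2. That term is unavoidable to the extent shown in Theorem 5. With labels $h^*(x)$ and the absolute loss truncated at 2, every learner that sees inputs only through $R$ has expected excess risk at least $\operatorname{Err}$, for every $N$.

3. Some assumption beyond Lipschitz continuity is necessary. Theorem 5(i) with $L=1$ and $\gamma=k$ gives a normalised network with a 1-Lipschitz activation and $\operatorname{Err}\ge c/\log^{3/2}(2k)$.

4. For $L=1$, the inequality $\min\{2,t\}\le\sqrt{2t}$ shows that (11) is smaller than (2) at $\|x\|=r$, for every $k$, once the stable rank $\|W_1\|_{\rm Fro}^2/\|W_1\|^2$ exceeds $C_\mu(1+\gamma\|W_1\|^2r^2)$. Here $C_\mu$ depends only on $\mu$. For smaller stable rank, (2) may be the better bound.

## 5 Conclusions

For activations with bounded first and third derivatives and bounded inputs, spectral norms alone control the target dimension of a compressive perceptron. For normalised networks on the unit ball, with $\mu$ and $\gamma$ fixed, $O(\eta^{-2}+L/\eta)$ projections suffice at any width. This order is exact for Gaussian back-projection of tanh networks when $\eta$ is small. Over the whole activation class, the corresponding error rate is optimal among all decoders up to a factor $O(\log^{3/2}k)$. We have not closed this logarithmic gap, and we have not shown that plain back-projection attains the same rate for non-Gaussian $R$.
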